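\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normop}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
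\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal rates for sparse and low-rank\\ multivariate Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the interaction matrix of a Hawkes model with $d$ nodes, observed on $[0,T]$, by least squares penalized with the sum of a weighted $\ell_1$ norm and the trace norm. On a stable network, the trace-norm term in the oracle inequality of Bacry, Bompaire, Ga\"iffas and Muzy is at least of order $rd^2\log(d)/T$ for a matrix of rank $r$. We give a new data-driven tuning with one free parameter $L$, and prove a sharp oracle inequality that holds for an arbitrary true intensity. On stable networks its restricted eigenvalue constant is bounded, and a matrix with $s$ nonzero entries and rank $r$ costs $(s\log L+rd/L)/T$. The best $L$ gives the rate $\bar s\log(erd/\bar s)/T$, where $\bar s=\min(s,rd)$, and we prove a matching minimax lower bound. This rate can be of smaller order than the optimal rates under sparsity alone and under low rank alone. The main tool is a deviation inequality with observable variance, which controls a matrix martingale by both norms at once.
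\end{abstract}

\section{Introduction}

In many networks the links are hidden, and one only records the times at which the nodes act. The multivariate Hawkes process \citep{hawkes} is a standard model for such data: each event raises the intensities of the other nodes, by amounts collected in an interaction matrix. With $d$ nodes this matrix has of order $d^2$ entries, so it is useful to exploit its structure. Two common assumptions are that it has few nonzero entries and that it has low rank.

Sparsity is the better understood of the two. \citet{hansen} proved oracle inequalities for a Lasso with data-driven weights. Networks of growing size were studied by \citet{wks}, \citet{czg} and \citet{rrs}, and a continuum of nodes by \citet{baars}. Low-rank tensor models for point processes were analysed by \citet{sheen} and \citet{tang}. To exploit both structures, \citet{zhou} used the sum of the $\ell_1$ and trace norms, a penalty studied for matrix denoising by \citet{richard}.

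The reference result for this estimator is the sharp oracle inequality of \citet[Theorem~6]{bbgm}. Its remainder is a restricted eigenvalue constant times the sum of sparsity terms and a rank term. There are three reasons to improve it. First, each penalty is made large enough to dominate the whole noise, so the bound for the sum is no better than the bound for either norm. Second, the variances are computed from uncentered features. On a stable network this makes the rank term at least of order $rd^2\log(d)/T$, which exceeds the number of parameters divided by $T$ (Section~\ref{sec:comparison}). Third, the restricted eigenvalue constant is random and is not bounded there.

This paper addresses all three points. We prove a sharp oracle inequality for a new tuning of the mixed penalty, with no model assumption on the true intensity, see Theorem~\ref{thm:oracle} in Section~\ref{sec:oracle}. It rests on a data-driven deviation inequality in which the two norms share the noise, see Theorem~\ref{thm:deviation} in Section~\ref{sec:deviation}. For stable Hawkes processes we bound every random quantity in the remainder. For a matrix with $s$ nonzero entries and rank $r$ this gives the rate $\psi(s,r)/T$, where
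\begin{equation}\label{eq:psi}
\psi(s,r)=\bar s\log\frac{erd}{\bar s},\qquad \bar s=s\wedge rd,
\end{equation}
and we show that this is the minimax rate, see Theorems~\ref{thm:hawkes} and~\ref{thm:lower} in Section~\ref{sec:minimax}. The upper bound only needs $T$ to exceed $\bar s/r$ by a logarithmic factor, so $T$ may be much smaller than $d$.

To our knowledge the rate \eqref{eq:psi} has not appeared before. It can be of smaller order than both $s\log(ed^2/s)$ and $rd$. This is consistent with the negative results of \citet{oymak} on sums of norms, whose lower bounds have order $\min(s,rd)$. Matrices with few nonzero rows and columns form a different class, treated by \citet{yang}. The closest phenomenon we know concerns the sparse group Lasso, where two penalties below their usual levels also give an optimal rate \citep{czz,li}. The idea of bounding a martingale noise through Talagrand's comparison theorem is taken from \citet{dexheimer}, who used it for Ornstein--Uhlenbeck processes. Other borrowed arguments are credited in the proofs.

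\section{The Hawkes model and the least-squares criterion}

Let $d\ge2$ and $T\ge2$, and write $[d]=\{1,\dots,d\}$. We observe on $[0,T]$ nonexplosive counting processes $N_1,\dots,N_d$ without common jumps, on a filtered space satisfying the usual conditions. Each $N_j$ has a predictable intensity $\lambda_j$ with $\int_0^T\lambda_j^2\,dt<\infty$ almost surely. We put $M_j(t)=N_j(t)-\int_0^t\lambda_j\,du$.

The model is that of \citet{bbgm}. Fix bounded functions $h_{j,j',k}:\R_+\to\R_+$ with integral one, for $j,j'\in[d]$ and $k\in[K]$. Put $p=Kd$ and identify a pair $a=(j',k)$ with an element of $[p]$. The features form the $d\times p$ matrix $H(t)$ with entries
\[
H_{j,a}(t)=\int_{(0,t)}h_{j,j',k}(t-u)\,dN_{j'}(u).
\]
We write $B_j$ for the $j$-th row of a matrix $B$, seen as a column vector. A parameter $\theta=(\mu,A)\in\R^d\times\R^{d\times p}$ defines the intensities
\[
\lambda_{j,\theta}(t)=\mu_j+\inr{A_j,H_j(t)}.
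\]
Thus $A$ is the horizontal stacking of the interaction tensor. With $\norm{f}_T^2=T^{-1}\sum_j\int_0^Tf_j^2\,dt$, the loss is $\norm{\lambda_\theta-\lambda}_T^2$ and the least-squares criterion is
\[
R_T(\theta)=\norm{\lambda_\theta}_T^2-\frac2T\sum_{j=1}^d\int_0^T\lambda_{j,\theta}\,dN_j .
\]
We do not assume that $N$ is a Hawkes process until Section~\ref{sec:minimax}.

\section{A data-driven deviation inequality for the mixed norm}\label{sec:deviation}

\subsection{Notations}

For a matrix $B$, we denote by $\norm B_0$ the number of nonzero entries and by $\norm B_1$ the entrywise $\ell_1$ norm. The Frobenius, trace and operator norms are $\norm B_F$, $\norm B_*$ and $\normop B$, and $\inr{B,B'}=\tr(B^\top B')$. For $J\subset[d]\times[p]$, the matrix $B^J$ agrees with $B$ on $J$ and vanishes elsewhere. The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal in Sections~\ref{sec:deviation}--\ref{sec:oracle} and in the corresponding proofs.

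\subsection{An inequality for sub-Gaussian matrices}

A noise matrix is dominated by a sum of two norms if it splits into two parts, each dominated by one of them. For a Gaussian matrix, we give the small entries to the $\ell_1$ norm. The remaining entries are rare, so they form a matrix with a small operator norm. The resulting bound extends to sub-Gaussian matrices with dependent entries.

\begin{proposition}\label{prop:subgaussian}
Let $Z$ be a random $d\times p$ matrix that vanishes outside a fixed set $J$. Assume that $\P[|\inr{B,Z}|>u\norm B_F]\le2e^{-u^2/2}$ for every $B$ and every $u>0$. Let $L\ge1$ and $y>0$. With probability at least $1-e^{-y}$, all matrices $B$ satisfy
\[
|\inr{B,Z}|\le C\sqrt{1+\frac{y}{\log p}}\,\Big(\sqrt{\log L}\,\norm{B^J}_1+\sqrt{\frac pL}\,\norm B_*\Big).
\]
\end{proposition}

The proof is in Section~\ref{proof:subgaussian}.

\subsection{An inequality for matrix martingales with observable variance}

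Let $X(t)$ be a predictable $d\times p$ matrix process whose paths are bounded on $[0,T]$. Define the matrix $Z$ by
\begin{equation}\label{eq:Z}
Z_{j,a}=\int_0^TX_{j,a}\,dM_j .
\end{equation}
Fix $x>0$. For $J\subset[d]\times[p]$ put $\hat b_J=1\vee\max_j\sup_{t\le T}\norm{X_j^J(t)}_2^2$ and
\begin{align}
\hat v_J&=\frac1T\max_j\Big\|\int_0^TX_j^J(X_j^J)^\top dN_j\Big\|_{\mathrm{op}}+\frac{\hat b_J\,(x+\log(p\hat b_J))}{T},\label{eq:v}\\
\hat\sigma_J^2&=\hat v_J\Big(1+\frac{x+\log(2+|\log\hat v_J|)}{\log p}\Big).\label{eq:sigma}
\end{align}
These quantities depend only on $X$ and $N$. If $x=O(\log p)$ and $\hat v_J=O(1)$, then $\hat\sigma_J=O(1)$.

\begin{theorem}\label{thm:deviation}
There is a universal constant $C_\star$ with the following property. Fix $L\ge1$ and a deterministic partition $\cJ$ of $[d]\times[p]$ into at most $L$ groups. Let $\bar\sigma$ be the average of $\hat\sigma_J$ over $J\in\cJ$. With probability at least $1-2e^{-x}$, all matrices $B$ satisfy
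\[
|\inr{B,Z}|\le C_\star\sqrt T\,\Big(\sqrt{\log L}\sum_{J\in\cJ}\hat\sigma_J\norm{B^J}_1+\bar\sigma\sqrt{\frac pL}\,\norm B_*\Big).
\]
\end{theorem}

The proof is in Section~\ref{proof:deviation}. For $L=1$ the theorem says that $\normop Z\le C_\star\bar\sigma\sqrt{pT}$. The variance term then carries no logarithm of the dimension. Empirical Bernstein inequalities for matrices \citep{bbgm,wr,mtr} cover more general increments, but carry the logarithm of the ambient or intrinsic dimension. For $L=dp$ and singleton groups, we obtain entrywise weights like those of \citet{hansen}. Our rates come from the intermediate values of $L$. The partition matters when $T<p$, because $\hat v_J$ can then be bounded on small groups although it is large on the whole matrix.

\section{The procedure}\label{sec:procedure}

Fix $x$, $L$ and $\cJ$ as in Theorem~\ref{thm:deviation}, and a nonempty closed convex set $\cA\subset\R^{d\times p}$, for instance $\R_+^{d\times p}$. The estimator is
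\begin{equation}\label{eq:estimator}
\hat\theta=(\hat\mu,\hat A)\in\argmin_{\theta\in\R^d\times\cA}\{R_T(\theta)+\pen(A)\},\qquad
\pen(A)=\norm A_{1,\hat W}+\hat\tau\norm A_*,
\end{equation}
where $\norm A_{1,\hat W}=\sum_{j,a}\hat W_{j,a}|A_{j,a}|$. This is a convex program. From now on we write $\ell=\log(dT)$.

\paragraph{Centering of the features.}
Let $\bar H(t)=t^{-1}\int_0^tH(u)\,du$ and $\bar H(0)=0$. Since $\mu$ is free, $\hat A$ depends on the features through $H-\bar H(T)$. This process is not predictable, so we use a running mean. Put $n=\lfloor\log_2T\rfloor$, $t_{-1}=0$ and $t_i=2^{i-n}T$ for $0\le i\le n$. Define
\begin{equation}\label{eq:X}
X(t)=H(t)-\bar H(t_{i-1}),\qquad t\in(t_{i-1},t_i].
\end{equation}
The change of centering is paid for by
\[
\hat e_{j,a}=2\sum_{i=0}^n\sqrt{t_i}\,\big|\bar H_{j,a}(t_{i-1})-\bar H_{j,a}(T)\big|\Big(x+\log(2d(n+1))+\frac{N_j(t_i)}{t_i}\Big).
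\]

\paragraph{Weights for the $\ell_1$ norm.}
Compute $\hat\sigma_J$ from \eqref{eq:v}--\eqref{eq:sigma} with the process \eqref{eq:X}. For $(j,a)\in J$ set
\begin{equation}\label{eq:W}
\hat W_{j,a}=4C_\star\hat\sigma_J\sqrt{\frac{\log L}{T}}+\frac{4(\hat e_{j,a}+\ell^3)}{T}.
\end{equation}
The term $\ell^3$ serves to bound the restricted eigenvalue constant in Section~\ref{sec:minimax}. There, the whole second term of \eqref{eq:W} does not affect the rate.

\paragraph{Weight for the trace norm.}
Set
\begin{equation}\label{eq:tau}
\hat\tau=4C_\star\bar\sigma\sqrt{\frac{p}{LT}} .
\end{equation}
As $L$ grows, $\hat\tau$ decreases like $L^{-1/2}$, while the $\ell_1$ weights increase only like $\sqrt{\log L}$. This asymmetry is the source of the rate \eqref{eq:psi}.

\section{A sharp oracle inequality}\label{sec:oracle}

\paragraph{Further notation.}
For a matrix $B$, put $\lambda^\circ_{j,B}(t)=\inr{B_j,H_j(t)-\bar H_j(T)}$ and
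\[
Q(B)=\norm{\lambda^\circ_B}_T^2+\tfrac12\pen(B).
\]
Note that $\norm{\lambda_B^\circ}_T=\min_\mu\norm{\lambda_{(\mu,B)}}_T$. Let $P_1$ and $P_2$ be the orthogonal projections onto the column and row spaces of a matrix $A$. We write $\cP_A^\perp B=(I-P_1)B(I-P_2)$ and $\cP_AB=B-\cP_A^\perp B$.

\begin{definition}\label{def:RE}
Let $A\in\cA$ have support $S$. We denote by $\kappa(A)\in[0,\infty]$ the smallest constant such that
\[
\norm{B^S}_F\vee\norm{\cP_AB}_F\le\kappa(A)\sqrt{Q(B)}
\]
for all $B\in\cA-A$ satisfying
\[
\norm{B^{S^c}}_{1,\hat W}+\hat\tau\norm{\cP_A^\perp B}_*\le3\big(\norm{B^S}_{1,\hat W}+\hat\tau\norm{\cP_AB}_*\big).
\]
\end{definition}

This is the restricted eigenvalue constant of \citet{bbgm}, adapted to a free baseline and relaxed in two ways. Only feasible increments $B$ are tested, and $Q(B)$ includes the penalty.

\begin{theorem}\label{thm:oracle}
Let the weights be given by \eqref{eq:W} and \eqref{eq:tau}. With probability at least $1-3e^{-x}$, the program \eqref{eq:estimator} has a solution, and every solution satisfies
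\[
\norm{\lambda_{\hat\theta}-\lambda}_T^2\le\inf_{\theta\in\R^d\times\cA}\Big\{\norm{\lambda_\theta-\lambda}_T^2+3\kappa(A)^2\big(\norm{\hat W^{\supp(A)}}_F^2+\hat\tau^2\rank(A)\big)\Big\}+\frac{\norm{M(T)}_2^2}{T^2}.
\]
\end{theorem}

The proof is in Section~\ref{proof:oracle}. The last term is the exact cost of fitting the baselines. Its expectation is at most $T^{-2}\sum_j\E N_j(T)$. If the second term of \eqref{eq:W} is neglected, the cost of a matrix $A$ is at most a constant times
\[
\frac{\kappa(A)^2\max_J\hat\sigma_J^2}{T}\Big(\norm A_0\log L+\rank(A)\,\frac{Kd}{L}\Big).
\]
The next section makes this precise for Hawkes processes.

\section{Minimax rates for stable networks}\label{sec:minimax}

\subsection{Setting}

\begin{assumption}\label{ass}
There are constants $\bar h,\beta,\gamma>0$, $0<\mu_-<\mu_+$ and $\rho\in(0,1)$ such that the following hold.
\begin{enumerate}
\item[(i)] For all $j,j',k$ we have $h_{j,j',k}(t)\le\bar he^{-\beta t}$. For all $j,j'$ and $z\in\R^K$ we have $\int_0^\infty(\sum_kz_kh_{j,j',k})^2\,dt\ge\gamma\norm z_2^2$.
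\item[(ii)] The true intensity is
\[
\lambda_j(t)=\mu_j^\star+\sum_{j'}\int_{(0,t)}\varphi_{j,j'}(t-u)\,dN_{j'}(u),\qquad\mu^\star_j\in[\mu_-,\mu_+].
\]
With $\Gamma_{j,j'}=\int_0^\infty\varphi_{j,j'}\,dt$, we have $0\le\varphi_{j,j'}(t)\le\Gamma_{j,j'}\bar he^{-\beta t}$. The operator norm and the row sums of $\Gamma$ are at most $\rho$.
\end{enumerate}
\end{assumption}

Part (i) holds for exponential kernels with $K$ distinct decay rates. In part (ii) the intensity may be unbounded, and the kernels need not lie in the span of the dictionary. For integers $1\le r\le s\wedge d$, let $\Theta(s,r)$ be the set of $\theta=(\mu,A)$ such that $A\in\R_+^{d\times p}$, $\norm A_0\le s$, $\rank(A)\le r$, and $\lambda_\theta$ satisfies (ii).

Fix $\alpha\ge1$. In this section we take $x=\alpha\log d$ and
\[
\cA=\{A\in\R_+^{d\times p}:\max_j\norm{A_j}_1\le1\}.
\]
For $L\in[p]$ we split the columns into at most $L$ sets of size at most $\lceil p/L\rceil$. Each group of $\cJ$ consists of all entries in one such set of columns. The estimator uses none of the constants of Assumption~\ref{ass}. In this section and its proofs, constants depend only on $K$, $\alpha$ and those of Assumption~\ref{ass}.

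\subsection{Upper and lower bounds}

\begin{theorem}\label{thm:hawkes}
Under Assumption~\ref{ass} there are constants $C_0$ and $C$ such that the following holds if $T\ge C_0(p/L)\ell^6$. With probability at least $1-6d^{-\alpha}$, we have $\sup_{A\in\cA}\kappa(A)\le C$ and
\begin{equation}\label{eq:hawkes-oracle}
\norm{\lambda_{\hat\theta}-\lambda}_T^2\le\inf_{\theta\in\R^d\times\cA}\Big\{\norm{\lambda_\theta-\lambda}_T^2+\frac CT\Big(d+\norm A_0\log L+\rank(A)\frac dL\Big)\Big\}.
\end{equation}
If $\lambda=\lambda_{\theta^\star}$ with $\theta^\star=(\mu^\star,A^\star)\in\Theta(s,r)$, then on the same event
\begin{equation}\label{eq:frobenius}
\norm{\hat A-A^\star}_F^2\le\frac CT\Big(s\log L+\frac{rd}L\Big).
\end{equation}
For $L=\lceil rd/s\rceil$ the right side of \eqref{eq:frobenius} is at most $C\psi(s,r)/T$, and the condition on $T$ holds as soon as $T\ge C_0K(\bar s/r)\ell^6$.
\end{theorem}

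\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass}(i) holds, that $d\ge256$, and that $T\ge(1+\bar s/d)\psi(s,r)/r$. Then every estimator $\tilde A$ based on $N$ over $[0,T]$ satisfies
\[
\sup_{\theta=(\mu,A)\in\Theta(s,r)}\P_\theta\Big[\norm{\tilde A-A}_F^2\ge c\,\frac{\psi(s,r)}T\Big]\ge\frac14 .
\]
If also $T\ge C_0p\ell^6$, the same holds for the loss $\norm{\lambda_{\tilde\theta}-\lambda_\theta}_T^2$ of any estimator $\tilde\theta$, with $1/5$ in place of $1/4$.
\end{theorem}

The proofs are in Sections~\ref{proof:hawkes} and~\ref{proof:lower}. The first condition on $T$ in Theorem~\ref{thm:lower} holds whenever $\psi(s,r)/T\le1/2$. Under the conditions of the two theorems, $\psi(s,r)/T$ is the minimax rate over $\Theta(s,r)$, and the convex program \eqref{eq:estimator} attains it.

\subsection{A comparison with earlier rates}\label{sec:comparison}

The trace-norm weight $\hat\tau_0$ of \citet{bbgm} satisfies
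\[
\hat\tau_0^2\ge\frac{c\log d}{T^2}\Big\|\sum_j\int_0^TH_jH_j^\top dN_j\Big\|_{\mathrm{op}}
\ge\frac{c\log d}{pT^2}\sum_j\int_0^T\inr{\mathbf 1,H_j}^2dN_j
\]
at every nontrivial confidence level. Under Assumption~\ref{ass} we have $\lambda_j\ge\mu_-$, and $\E\inr{\mathbf 1,H_j(t)}\ge p\mu_-/2$ for $t\ge C$. Hence $\E\hat\tau_0^2\ge cd^2\log(d)/T$ for $T\ge C$. Leaving aside the restricted eigenvalue factor, their remainder is thus at least of order $rd^2\log(d)/T$ in expectation. Already for $L=1$, which requires no knowledge of $s$ or $r$, the remainder in \eqref{eq:hawkes-oracle} is smaller by a factor $d\log d$.

The rate also improves on what either structure allows by itself. Taking $r=s\wedge d$ in the two theorems gives the minimax rate $s\log(ed^2/s)/T$ under sparsity alone, for $s\le d^2$. Taking $s=dp$ gives the minimax rate $rd/T$ under low rank alone. Now let $\log d\le r\le\sqrt d$ and $s\asymp rd/\log d$. Both of these rates have order $rd/T$, whereas
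\[
\frac{\psi(s,r)}T\asymp\frac{rd}T\cdot\frac{\log\log d}{\log d}.
\]

\subsection{Choice of the parameter $L$}

The best $L$ depends on $s/r$, and can be selected by validation. Suppose that $N$ is observed on $[0,3T]$. For each $L\in[p]$ compute $\hat\theta_L=(\hat\mu_L,\hat A_L)$ from the data on $[0,T]$. Let $\hat L$ minimize
\[
\sum_j\int_{2T}^{3T}\big(\lambda_{j,\hat\theta_L}^2\,dt-2\lambda_{j,\hat\theta_L}\,dN_j\big).
\]

\begin{proposition}\label{prop:adapt}
Suppose that Assumption~\ref{ass} holds with $\lambda=\lambda_{\theta^\star}$ and $\theta^\star\in\Theta(s,r)$, and that $T\ge C_0K(\bar s/r)\ell^6$. With probability at least $1-7d^{-\alpha}$,
\[
\norm{\hat A_{\hat L}-A^\star}_F^2\le C\,\frac{\psi(s,r)+d+\ell^2}{T}.
\]
\end{proposition}

The proof is in Section~\ref{proof:adapt}. In particular, the minimax rate is attained without knowledge of $s$ and $r$ when $s\ge d\vee\ell^2$.

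\section{Conclusion}

With centered variances and a tuning that shares the noise between the two norms, the $\ell_1$ plus trace-norm estimator satisfies a sharp oracle inequality whose dependence on sparsity and rank is optimal for stable Hawkes processes. Some questions remain. Unlike the constants of \citet{bbgm}, $C_\star$ is not given a numerical value, and we do not exploit sparsity of $\mu$. Section~\ref{sec:minimax} treats $K$ as fixed, and the power of $\ell$ in the condition on $T$ has not been optimized.

\section{Proofs}

We prove the results in the order in which they were stated. We use four known facts.

\begin{enumerate}
\item[(F1)] If $f$ is predictable with bounded paths, the exponential supermartingale gives, on any bounded time interval,
\[
\E\exp\Big(\sum_j\int f_j\,dN_j-\sum_j\int(e^{f_j}-1)\lambda_j\,dt\Big)\le1 .
\]
\item[(F2)] Let $Z$ satisfy the tail bound of Proposition~\ref{prop:subgaussian}, let $G$ be a standard Gaussian matrix, and let $\cK$ be a compact symmetric set of matrices. With probability at least $1-2e^{-y}$,
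\[
\sup_{B\in\cK}|\inr{B,Z}|\le C\Big(\E\sup_{B\in\cK}\inr{B,G}+\sqrt y\sup_{B\in\cK}\norm B_F\Big).
\]
This is Talagrand's comparison theorem, see \citet[Theorems~2.2.27 and~2.4.1]{talagrand} or \citet[Section~8.6]{vershynin}.
\item[(F3)] If a matrix has i.i.d.\ centered entries, its expected operator norm is at most $C$ times the expected largest Euclidean norm of its rows and columns \citep{seginer}.
\item[(F4)] Let $V_q$ be finitely many independent positive semidefinite $p\times p$ matrices with $\normop{V_q}\le\Lambda$. With probability at least $1-pe^{-y}$, we have $\normop{\sum_qV_q}\le2\normop{\sum_q\E V_q}+\Lambda y$. This follows from the matrix Chernoff bound \citep[Corollary~5.2]{tropp}.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:subgaussian}}\label{proof:subgaussian}

Let $\cK=\{B^J:\sqrt{\log L}\norm{B^J}_1+\sqrt{p/L}\norm B_*\le1\}$. We have $\inr{B,Z}=\inr{B^J,Z}$. By (F2) and homogeneity, it suffices to prove that
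\begin{equation}\label{eq:width}
\E\sup_{B\in\cK}\inr{B,G}\le C,\qquad\sup_{B\in\cK}\norm B_F\le\sqrt{2/\log p}.
\end{equation}
If $L>\sqrt p$, then $\cK$ lies in the $\ell_1$ ball of radius $\sqrt{2/\log p}$. Both bounds follow, since $\E\max_{j,a}|G_{j,a}|\le\sqrt{2\log(2p^2)}$.

Let $L\le\sqrt p$, so that $p/L\ge\log p$. The second bound follows from $\norm{B^J}_F\le\norm B_*\le\sqrt{L/p}$. For the first, put $u=2\sqrt{\log L}$ and $Y_{j,a}=G_{j,a}\ind{|G_{j,a}|>u}$. For $B$ as in the definition of $\cK$,
\[
\inr{B^J,G}\le u\norm{B^J}_1+\normop{Y^J}\norm B_*\le2+\sqrt{L/p}\,\normop{Y^J}.
\]
Extend $Y$ to a $p\times p$ matrix with i.i.d.\ entries. They are centered, so Jensen's inequality gives $\E\normop{Y^J}\le\E\normop Y$. For a standard normal variable $g$,
\[
\E\big[e^{g^2/4}\ind{|g|>u}\big]=\sqrt2\,\P\big[\sqrt2|g|>u\big]\le\sqrt2e^{-u^2/4}=\sqrt2/L .
\]
Hence each row or column $z$ of $Y$ satisfies $\E\exp(\norm z_2^2/4)\le\exp(\sqrt2p/L)$. Taking the maximum over the $2p$ rows and columns gives
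\[
\E\max_z\norm z_2^2\le4\log(2p)+4\sqrt2\,p/L\le Cp/L .
\]
By (F3), $\E\normop Y\le C\sqrt{p/L}$. This proves \eqref{eq:width}. \qed

\subsection{Proof of Theorem~\ref{thm:deviation}}\label{proof:deviation}

Put $\hat V_{j,J}=\int_0^TX_j^J(X_j^J)^\top dN_j$ and $V_{j,J}=\int_0^TX_j^J(X_j^J)^\top\lambda_j\,dt$. Note that $|\cJ|\le p^2$.

\paragraph{Step 1: the predictable variance.}
This step is a variant of \citet[Proposition~2]{bbgm}. Fix $j$, $J$ and an integer $i\ge0$. Let
\[
Y=e^{-i}X_j^J(X_j^J)^\top\ind{\norm{X_j^J}_2^2\le e^i},\qquad
S_t=\frac12\int_0^tY\lambda_j\,du-\int_0^tY\,dN_j .
\]
Then $0\preceq Y\preceq I$, so $e^{-Y}\preceq I-Y/2$. By the Golden--Thompson inequality, the drift of $\tr e^{S_t}$ is
\[
\lambda_j\big(\tfrac12\tr(e^{S_{t-}}Y)+\tr e^{S_{t-}-Y}-\tr e^{S_{t-}}\big)
\le\lambda_j\tr\big(e^{S_{t-}}(Y/2+e^{-Y}-I)\big)\le0 .
\]
Thus $\tr e^{S_t}$ is a nonnegative local supermartingale started at $p$, and $S_T\preceq yI$ with probability at least $1-pe^{-y}$. Take $y=x+4\log p+i+1$. The failure probabilities sum over $j,J,i$ to at most $e^{-x}$. Outside this exceptional event, the choice $i=\lceil\log\hat b_J\rceil$ gives $V_{j,J}\preceq2\hat V_{j,J}+2e^iyI$. Therefore, for a universal constant $C_1$,
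\begin{equation}\label{eq:varbound}
\max_j\normop{\hat V_{j,J}+V_{j,J}}\le C_1T\hat v_J\qquad\text{for all }J\in\cJ .
\end{equation}

\paragraph{Step 2: a sub-Gaussian bound.}
As in \citet{bercu}, we normalize by the sum of the two variances. For all real $z$,
\[
e^{z-z^2/2}\le1+z+z^2/2 .
\]
Indeed $z-z^2/2\le\log(1+z)$ for $z\ge0$, and $e^z\le1+z+z^2/2$ for $z\le0$. Apply (F1) to $f_j=z_j-z_j^2/2$ with $z_j=\inr{B_j,X_j^J}$. For every fixed $B$ this gives
\[
\E\exp\Big(\inr{B,Z^J}-\frac12\sum_jB_j^\top(\hat V_{j,J}+V_{j,J})B_j\Big)\le1 .
\]
For $i\in\mathbb Z$ let $E_{J,i}=\{\max_j\normop{\hat V_{j,J}+V_{j,J}}\le C_1Te^i\}$. Then
\[
\E\big[e^{\inr{B,Z^J}}\ind{E_{J,i}}\big]\le\exp\big(C_1Te^i\norm B_F^2/2\big).
\]
By Chernoff's bound, $(C_1Te^i)^{-1/2}Z^J\ind{E_{J,i}}$ satisfies the hypothesis of Proposition~\ref{prop:subgaussian}.

\paragraph{Step 3: conclusion.}
Apply that proposition to each of these matrices, with $L^3$ in place of $L$ and $y=x+2\log p+2\log(3+|i|)$. Since $\sum_{i\in\mathbb Z}(3+|i|)^{-2}<1$, all the resulting bounds hold together with probability at least $1-e^{-x}$. When \eqref{eq:varbound} holds, $E_{J,i}$ occurs for $i=\lceil\log\hat v_J\rceil$. So with probability at least $1-2e^{-x}$, for all $J$ and $B$,
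\[
|\inr{B,Z^J}|\le C\sqrt T\,\hat\sigma_J\Big(\sqrt{3\log L}\,\norm{B^J}_1+\sqrt{p/L^3}\,\norm B_*\Big).
\]
It remains to sum over $J$ and use $\sum_J\hat\sigma_J\le L\bar\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{proof:oracle}

\paragraph{The noise term.}
Define $\Xi_{j,a}=\int_0^T(H_{j,a}-\bar H_{j,a}(T))\,dM_j$ pathwise. With $Z$ given by \eqref{eq:Z} and \eqref{eq:X},
\[
\Xi_{j,a}-Z_{j,a}=\sum_{i=0}^n\big(\bar H_{j,a}(t_{i-1})-\bar H_{j,a}(T)\big)\big(M_j(t_i)-M_j(t_{i-1})\big).
\]
Let $y=x+\log(2d(n+1))$ and $\epsilon_i=1/(2\sqrt{t_i})\le1/2$. Apply (F1) with the single nonzero coordinate $f_j=\log(1\pm\epsilon_i)\ind{(t_{i-1},t_i]}$, and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. With probability at least $1-e^{-x}$, for all $j$ and $i$,
\[
|M_j(t_i)-M_j(t_{i-1})|\le\epsilon_iN_j(t_i)+y/\epsilon_i\le2\sqrt{t_i}\,\big(y+N_j(t_i)/t_i\big).
\]
In that case $|\Xi_{j,a}-Z_{j,a}|\le\hat e_{j,a}$. Together with Theorem~\ref{thm:deviation}, this shows that with probability at least $1-3e^{-x}$,
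\begin{equation}\label{eq:noise}
\frac2T|\inr{B,\Xi}|\le\frac12\pen(B)\qquad\text{for all }B.
\end{equation}
We work on this event. The rest of the argument is deterministic and follows \citet{klt} and \citet{bbgm}.

\paragraph{Removing the baseline.}
Write $\lambda_{j,\theta}=\nu_j+\lambda^\circ_{j,A}$ with $\nu_j=\mu_j+\inr{A_j,\bar H_j(T)}$. Let $\lambda_j^\circ$ be $\lambda_j$ minus its average over $[0,T]$. Both $\lambda^\circ_{j,A}$ and $\lambda^\circ_j$ integrate to zero, so
\[
R_T(\theta)+\pen(A)=\sum_j\Big(\nu_j^2-2\nu_j\frac{N_j(T)}T\Big)-\norm{\lambda^\circ}_T^2+F(A),
\]
where $F(A)=\norm{\lambda_A^\circ-\lambda^\circ}_T^2-\frac2T\inr{A,\Xi}+\pen(A)$. By \eqref{eq:noise} we have $F\ge\pen/2$, so $F$ attains its minimum on $\cA$. The solutions of \eqref{eq:estimator} are given by $\hat\nu_j=N_j(T)/T$ and a minimizer $\hat A$ of $F$. By orthogonality,
\begin{equation}\label{eq:pythagoras}
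\norm{\lambda_{\hat\theta}-\lambda}_T^2=\frac{\norm{M(T)}_2^2}{T^2}+\norm{\lambda_{\hat A}^\circ-\lambda^\circ}_T^2,
\qquad\norm{\lambda_\theta-\lambda}_T^2\ge\norm{\lambda_A^\circ-\lambda^\circ}_T^2 .
\end{equation}

\paragraph{The interaction matrix.}
Fix $A\in\cA$ with support $S$ and put $B=\hat A-A$. Let
\begin{align*}
D&=\norm{\lambda_{\hat A}^\circ-\lambda^\circ}_T^2-\norm{\lambda_A^\circ-\lambda^\circ}_T^2,&
\cR(A)&=\norm{\hat W^S}_F^2+\hat\tau^2\rank(A),\\
U&=\norm{B^S}_{1,\hat W}+\hat\tau\norm{\cP_AB}_*,&
U'&=\norm{B^{S^c}}_{1,\hat W}+\hat\tau\norm{\cP_A^\perp B}_* .
\end{align*}
The function $A'\mapsto F(A')-\norm{\lambda^\circ_{A'-\hat A}}_T^2$ is convex and has the same directional derivatives as $F$ at $\hat A$. It is therefore minimized over $\cA$ at $\hat A$, which gives $F(\hat A)+\norm{\lambda_B^\circ}_T^2\le F(A)$. We also have
\[
\norm{A+B^{S^c}}_{1,\hat W}=\norm A_{1,\hat W}+\norm{B^{S^c}}_{1,\hat W},\qquad
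\norm{A+\cP_A^\perp B}_*=\norm A_*+\norm{\cP_A^\perp B}_*,
\]
so $\pen(A)-\pen(\hat A)\le U-U'$. With \eqref{eq:noise} we get $D+\norm{\lambda_B^\circ}_T^2\le\frac12\pen(B)+U-U'$. Since $\pen(B)\le U+U'$, it follows that
\begin{equation}\label{eq:basic}
D\le\tfrac12(3U-U')\qquad\text{and}\qquad D\le2U-Q(B).
\end{equation}
The Cauchy--Schwarz inequality and $\rank(\cP_AB)\le2\rank(A)$ give
\begin{equation}\label{eq:U}
U\le\sqrt{3\cR(A)}\,\big(\norm{B^S}_F\vee\norm{\cP_AB}_F\big).
\end{equation}
If $U'>3U$, then $D\le0$. Otherwise Definition~\ref{def:RE} applies, and
\[
D\le2\kappa(A)\sqrt{3\cR(A)Q(B)}-Q(B)\le3\kappa(A)^2\cR(A).
\]
The theorem follows from \eqref{eq:pythagoras}. \qed

\subsection{Two lemmas on stable Hawkes processes}

Suppose that Assumption~\ref{ass} holds. Let $m_j(t)=\E\lambda_j(t)$ and $\bar m=(I-\Gamma)^{-1}\mu^\star$, so that $\bar m_j\le\mu_+/(1-\rho)$. We also view $\bar m$ as a vector of $\R^p$, by setting $\bar m_{(j',k)}=\bar m_{j'}$.

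\begin{lemma}\label{lem:mean}
There is a constant $\eta>0$ such that, for all $j$, $a$ and $t$,
\[
0\le\bar m_j-m_j(t)\le Ce^{-\eta t}\sum_{j'}\Gamma_{j,j'},\qquad|\E H_{j,a}(t)-\bar m_a|\le Ce^{-\eta t}.
\]
\end{lemma}

\begin{proof}
The mean is locally bounded and solves $m=\mu^\star+\varphi*m$. Hence $\delta=\bar m-m$ solves $\delta=\delta^0+\varphi*\delta$, where
\[
0\le\delta_j^0(t)=\sum_{j'}\bar m_{j'}\int_t^\infty\varphi_{j,j'}\,du\le Ce^{-\beta t}\sum_{j'}\Gamma_{j,j'} .
\]
Choose $\eta\in(0,\beta/2]$ such that $1+\bar h\int_0^\infty e^{-\beta t}(e^{\eta t}-1)\,dt\le\rho^{-1/2}$. Then $\int_0^\infty e^{\eta t}\varphi_{j,j'}\,dt\le\rho^{-1/2}\Gamma_{j,j'}$. So convolution with $\varphi$ is a contraction of ratio $\sqrt\rho$ for the norm $\sup_{j,t}e^{\eta t}|\delta_j(t)|$. The Neumann series gives $0\le\delta_j(t)\le Ce^{-\eta t}$. Substituting this in the equation proves the first claim. The second follows by convolution with $h_{j,j',k}$.
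\end{proof}

For a bounded deterministic function $f:(0,t)\to\R^d$, put $\norm f_2^2=\sum_j\int f_j^2\,du$ and $\norm f_\infty=\max_j\sup|f_j|$. Define
\[
\xi(f)=\sum_j\int_{(0,t)}f_j\,(dN_j-m_j\,du).
\]

\begin{lemma}\label{lem:linear}
Uniformly in $t$ and $f\ne0$,
\[
c\norm f_2^2\le\E\xi(f)^2\le C\norm f_2^2,\qquad\E\exp\Big(\frac{c|\xi(f)|}{\norm f_2+\norm f_\infty}\Big)\le C .
\]
Moreover $\E e^{c\lambda_j(t)}\le C$ for all $j$ and $t$.
\end{lemma}

\begin{proof}
We use a martingale representation, as in \citet{bdhm}. Define
\[
(\Phi g)_{j'}(u)=\sum_j\int_u^t\varphi_{j,j'}(v-u)g_j(v)\,dv .
\]
By Young's inequality, $\norm{\Phi g}_2\le\normop\Gamma\norm g_2\le\rho\norm g_2$. By the Cauchy--Schwarz inequality, $|(\Phi g)_{j'}(u)|\le C\sum_j\Gamma_{j,j'}\norm{g_j}_{L^2}\le C\norm g_2$. Hence the equation $g=f+\Phi g$ has a solution, with
\[
\tfrac12\norm f_2\le\norm g_2\le\frac{\norm f_2}{1-\rho},\qquad\norm g_\infty\le\norm f_\infty+C\norm f_2 .
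\]
We have $\lambda_j(v)-m_j(v)=\sum_{j'}\int_{(0,v)}\varphi_{j,j'}(v-u)(dN_{j'}-m_{j'}\,du)$. Fubini's theorem therefore gives
\begin{equation}\label{eq:representation}
\sum_j\int_{(0,t)}g_j\,dM_j=\xi(g)-\xi(\Phi g)=\xi(f).
\end{equation}
Thus $\E\xi(f)^2=\sum_j\int g_j^2m_j\,du$. The variance bounds follow from $\mu_-\le m_j\le C$.

Let $S_i$ be the $i$-th jump time of $N$. For a small constant $\epsilon>0$, put
\[
F_i=\sup_{j,u}\E\exp\big(\epsilon\lambda_j(u)\ind{u\le S_i}\big).
\]
This is finite, because $\lambda_j(u)\le\mu_++i\bar h$ for $u\le S_i$. Let $g$ be deterministic with $\norm g_\infty\le1/2$ and $4\norm g_2^2\le\epsilon$. Use the Cauchy--Schwarz inequality, (F1) for $2g\ind{u\le S_i}$, the bound $e^z-1-z\le z^2$ for $|z|\le1$, and finally Jensen's inequality. This gives
\begin{equation}\label{eq:selfbound}
\E\exp\Big(\sum_j\int g_j\ind{u\le S_i}\,dM_j\Big)\le\Big[\E\exp\Big(4\sum_j\int g_j^2\lambda_j\ind{u\le S_i}\,du\Big)\Big]^{1/2}\le F_i^{1/2}.
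\end{equation}
Now $\lambda_j(t)-m_j(t)=\xi(f)$ with $f_{j'}=\varphi_{j,j'}(t-\cdot)$, and $\norm f_2+\norm f_\infty\le C$. If $\epsilon$ is small enough, \eqref{eq:selfbound} applies to $\epsilon g$, where $g$ is the function in \eqref{eq:representation}. Hence $F_i\le1+e^{C\epsilon}F_i^{1/2}$, and so $F_i\le C$. Letting $i\to\infty$ proves the bound on $\lambda_j$. For general $f$, apply \eqref{eq:selfbound} to $\pm cg/(\norm f_2+\norm f_\infty)$ and use Fatou's lemma.
\end{proof}

For $b\in\R^p$ we have $\inr{b,H_j(t)-\E H_j(t)}=\xi(f)$ with $f_{j'}=\sum_kb_{(j',k)}h_{j,j',k}(t-\cdot)$. By Assumption~\ref{ass}(i), this function satisfies
\begin{equation}\label{eq:features}
\norm f_2+\norm f_\infty\le C\norm b_2\quad\text{for all }t,\qquad\norm f_2^2\ge\tfrac\gamma2\norm b_2^2\quad\text{for }t\ge C .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:hawkes}}\label{proof:hawkes}

The constant $C_0$ is chosen last. In particular $T/\ell^6$ is as large as needed. Steps 1, 2 and 4 exclude a few events, and we choose the constants so that their total probability is at most $d^{-\alpha}$.

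\paragraph{Step 1: independent blocks.}
We approximate $N$ by independent pieces, in the spirit of \citet{roy}. Realize $N$ by Poisson embedding \citep{bremaud}: $N_j(dt)=\Pi_j(dt\times[0,\lambda_j(t)])$, where the $\Pi_j$ are independent unit-rate Poisson measures on $\R_+^2$. Let $\Delta=C_2\ell$ with $C_2$ large, and $I_q=(q\Delta,(q+1)\Delta]$. For $2\le q\le3T/\Delta$, let $N^{(q)}$ solve the same equations with an empty history at time $(q-2)\Delta$. Denote its intensity and features by $\lambda^{(q)}$ and $H^{(q)}$.

The process $N^{(q)}$ is distributed as a time shift of $N$. Since the kernels are nonnegative, each of its points is a point of $N$. Up to time $(q+1)\Delta$, it depends only on $\Pi$ over $((q-2)\Delta,(q+1)\Delta]$. These restrictions are therefore independent when $q$ runs through a residue class modulo $3$. By Lemma~\ref{lem:mean}, the expected number of points of $N-N^{(q)}$ after time $(q-1)\Delta$ is at most $Cde^{-\eta\Delta}$.

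Let $\Omega$ be the event on which the following hold for all indices:
\begin{enumerate}
\item[(a)] $N_j(u+1)-N_j(u)\le C\ell$ for integers $0\le u\le4T$, and $N_j(T)\le CT$;
\item[(b)] $N$ and $N^{(q)}$ have the same points in $I_{q-1}\cup I_q$;
\item[(c)] $|\bar H_{j,a}(t_i)-\bar m_a|\le C\ell/\sqrt{t_i}$ for $0\le i\le n$.
\end{enumerate}
The probability that (b) fails is at most $CdTe^{-\eta\Delta}$. For (a) and (c), use Lemmas~\ref{lem:mean} and~\ref{lem:linear} and a union bound. For (c), note that $t_i(\bar H_{j,a}(t_i)-\E\bar H_{j,a}(t_i))=\xi(f)$, where $f$ has one nonzero coordinate, with values in $[0,1]$. We obtain $\P[\Omega^c]\le d^{-\alpha}/3$.

On $\Omega$, (a) gives $H_{j,a}\le C\ell$ and $\lambda_j\le C\ell$ on $[0,4T]$. Put $Y_j(t)=H_j^{(q)}(t)-\bar m$ for $t\in I_q$. By (a), (b) and Lemma~\ref{lem:mean}, if $C_2$ is large enough, then for such $t$
\begin{equation}\label{eq:coupling}
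\norm{H_j(t)-\bar m-Y_j(t)}_2\le C\sqrt p\,\ell e^{-\beta\Delta}\le\frac1{dT}\ \text{ on }\Omega,
\qquad\norm{\E Y_j(t)}_2\le\frac1{dT}.
\end{equation}
By Lemma~\ref{lem:linear} and \eqref{eq:features}, for all $b\in\R^p$ and $u\ge1$,
\begin{equation}\label{eq:moments}
\Var\inr{b,Y_j(t)}\ge c\norm b_2^2,\qquad\big(\E|\inr{b,Y_j(t)}|^u\big)^{1/u}\le Cu\norm b_2 .
\end{equation}

\paragraph{Step 2: the weights.}
Fix $j$ and $J$, and let $V_q=\int_{I_q}Y_j^J(Y_j^J)^\top dN_j^{(q)}$. For a unit vector $b$, the Cauchy--Schwarz inequality, \eqref{eq:moments} and Lemma~\ref{lem:linear} give
\[
b^\top(\E V_q)b=\int_{I_q}\E\big[\inr{b,Y_j^J}^2\lambda_j^{(q)}\big]dt\le C\Delta .
\]
The group $J$ has at most $2p/L$ columns, so $\normop{V_q}\le\Lambda:=C(p/L)\ell^4$ on $\Omega$. Apply (F4) with $y=C\ell$ to the matrices $V_q\ind{\normop{V_q}\le\Lambda}$ in each residue class. On $\Omega$, outside an event of probability at most $d^{-\alpha}/3$, we get for all $j$ and $J$
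\[
\Big\|\sum_qV_q\Big\|_{\mathrm{op}}\le CT+C(p/L)\ell^5\le CT .
\]
On $\Omega$ we also have $\int_0^{2\Delta}\norm{(H_j-\bar m)^J}_2^2\,dN_j\le C(p/L)\ell^4$. With \eqref{eq:coupling}, this shows that the matrix $\int_0^T(H_j-\bar m)^J((H_j-\bar m)^J)^\top dN_j$ has norm at most $CT$.

By (c) and $t_0<2$, the entries of $X_j-(H_j-\bar m)$ are bounded by $C\ell/\sqrt{t_i}$ on $(t_{i-1},t_i]$. By (a), $N_j(t_i)\le C\ell t_i$. Since $n\le C\ell$, it follows that
\[
\int_0^T\norm{(X_j-H_j+\bar m)^J}_2^2\,dN_j\le C(p/L)\ell^4,\qquad\hat b_J\le C(p/L)\ell^2,\qquad\hat e_{j,a}\le C\ell^3 .
\]
Hence $\hat v_J\le C$. The function $v\mapsto v\log(2+|\log v|)$ is bounded on $(0,C]$, so $\hat\sigma_J\le C$. Therefore
\begin{equation}\label{eq:remainder}
\cR(A)\le\frac CT\Big(\norm A_0\Big(\log L+\frac{\ell^6}T\Big)+\rank(A)\frac dL\Big)\le\frac CT\Big(\norm A_0\log L+\rank(A)\frac dL\Big).
\end{equation}
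For $L\ge2$ the last step uses $\ell^6/T\le C\log L$. For $L=1$ and $A\ne0$ it uses $\norm A_0\ell^6/T\le dp\ell^6/T\le d\rank(A)$.

\paragraph{Step 3: one direction.}
Fix $j$ and a unit vector $(\nu,b)\in\R\times\R^p$. Put $\zeta(t)=\nu+\inr{b,Y_j(t)}$ for $t>2\Delta$, and $\zeta(t)=0$ otherwise. For $t>2\Delta$, \eqref{eq:coupling} and \eqref{eq:moments} give
\[
\E\zeta(t)^2\ge\nu^2/2-(dT)^{-2}+c\norm b_2^2\ge c,\qquad\E\zeta(t)^4\le C .
\]
As in the small-ball method \citep{km}, the Paley--Zygmund inequality gives $\E[\zeta(t)^2\wedge1]\ge c$. Let $I$ be $(0,T]$ or $(2T,3T]$. It contains at least $T/(6\Delta)$ blocks $I_q$ with $q$ a positive multiple of $3$. The corresponding variables $\int_{I_q}(\zeta^2\wedge1)\,dt$ are independent, lie in $[0,\Delta]$, and have mean at least $c\Delta$. Hoeffding's inequality yields constants $c_1,c_2>0$ such that
\begin{equation}\label{eq:smallball}
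\P\Big[\int_I\zeta^2\,dt\le c_1T\Big]\le e^{-c_2T/\ell}.
\end{equation}

\paragraph{Step 4: all directions.}
Let $k_0=\lfloor c_3T/\ell^2\rfloor\ge1$. The unit vectors $(\nu,b)$ with $\norm b_0\le k_0$ have a $(dT)^{-1}$-net of cardinality at most $p^{k_0}(3dT)^{k_0+1}\le e^{Ck_0\ell}$. Take $c_3$ small. By \eqref{eq:smallball}, outside an event of probability at most $d^{-\alpha}/3$, we have $\int_0^T\zeta^2\,dt>c_1T$ for all $j$ and all points of the net. On $\Omega$, passing to a neighbouring unit vector and replacing $Y_j$ by $H_j-\bar m$ changes $\zeta(t)$ by at most $C\sqrt p\,\ell/(dT)\le\sqrt{c_1}/2$, for $t>2\Delta$. Hence
\[
\frac1T\int_0^T\big(\nu+\inr{b,H_j-\bar m}\big)^2dt\ge\frac{c_1}4\big(\nu^2+\norm b_2^2\big)\qquad\text{for all }\nu\text{ and all }b\text{ with }\norm b_0\le k_0 .
\]
Let $\Sigma_j=T^{-1}\int_0^T(H_j-\bar H_j(T))(H_j-\bar H_j(T))^\top dt$. Taking $\nu=\inr{b,\bar m-\bar H_j(T)}$ gives $b^\top\Sigma_jb\ge c\norm b_2^2$ for these $b$. The diagonal entries of $\Sigma_j$ are at most $\max_a\bar H_{j,a}(T)\sup_{t\le T}H_{j,a}(t)\le C\ell$.

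We pass to general $b\ne0$ by Maurey's sampling argument, as in \citet{oliveira}. Let $\tilde b$ be the average of $k_0$ independent vectors, each equal to $\norm b_1\sign(b_a)e_a$ with probability $|b_a|/\norm b_1$, where $(e_a)$ is the canonical basis. Taking expectations over this sampling only,
\[
c\norm b_2^2\le c\,\E\norm{\tilde b}_2^2\le\E\,\tilde b^\top\Sigma_j\tilde b\le b^\top\Sigma_jb+C\ell\norm b_1^2/k_0 .
\]
Summing over the rows of a matrix gives
\begin{equation}\label{eq:RE}
\norm B_F^2\le C\norm{\lambda_B^\circ}_T^2+\frac{C\ell^3}T\sum_j\norm{B_j}_1^2\qquad\text{for all }B .
\end{equation}
If $B\in\cA-\cA$, then $\sum_j\norm{B_j}_1^2\le2\norm B_1$. Since $\hat W_{j,a}\ge4\ell^3/T$, we conclude that $\norm B_F^2\le CQ(B)$. In particular $\kappa(A)\le C$ for all $A\in\cA$.

\paragraph{Step 5: conclusion.}
Apply Theorem~\ref{thm:deviation} with $L=1$, $X_j\equiv e_1$ and $B=M(T)e_1^\top$. Since $N_j(T)\le CT$, this gives $\norm{M(T)}_2^2\le CdT$ outside a further event of probability $2d^{-\alpha}$. Theorem~\ref{thm:oracle} and \eqref{eq:remainder} now prove \eqref{eq:hawkes-oracle}, with probability at least $1-6d^{-\alpha}$.

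Suppose that $\lambda=\lambda_{\theta^\star}$ with $\theta^\star\in\Theta(s,r)$. Then $A^\star\in\cA$, and $D\ge0$ in \eqref{eq:basic} for $A=A^\star$. With $B=\hat A-A^\star$, \eqref{eq:U} gives $Q(B)\le2U\le C\sqrt{\cR(A^\star)Q(B)}$. Therefore
\begin{equation}\label{eq:Qbound}
\norm B_F^2+\pen(B)\le CQ(B)\le C\cR(A^\star),
\end{equation}
which proves \eqref{eq:frobenius}. Finally let $L=\lceil rd/s\rceil$. If $s\ge rd$, then $L=1$ and $\psi(s,r)=rd$. If $s<rd$, then $s\log L\le\psi(s,r)$ and $rd/L\le s\le\psi(s,r)$. In both cases $p/L\le K\bar s/r$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}

\paragraph{A family of networks.}
Let $w=\lfloor s/r\rfloor\wedge\lfloor d/256\rfloor$ and $q=\lfloor d/w\rfloor\ge256$. Then $\bar s/512\le wr\le\bar s$, and $wr\log q\asymp\psi(s,r)$ with universal constants. Split $[r]$ into $n_0=\lceil r/\lfloor q/2\rfloor\rceil$ sets of size at most $q/2$. We have
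\[
n_0\le1+3r/q\le6(1+\bar s/d)\le C(w\wedge T).
\]
Call $\omega\in[q]^{[w]\times[r]}$ admissible if, for each $i\in[w]$, the map $j'\mapsto\omega_{i,j'}$ is injective on each of these sets. There are at least $(q/2)^{wr}$ admissible words. A Hamming ball of radius $wr/2$ contains at most $2^{wr}q^{wr/2}$ words. A greedy choice gives a set $\mathcal W$ of admissible words at mutual distance at least $wr/2$, with
\[
|\mathcal W|\ge(\sqrt q/4)^{wr}\ge q^{wr/4}\ge4 .
\]

Put $\delta^2=c_0\log(q)/T$, where $c_0$ is a small constant. Let $A^\omega$ have the entry $\delta$ in row $(i-1)q+\omega_{i,j'}$ and column $(j',1)$, for each $i\in[w]$ and $j'\in[r]$, and zeros elsewhere. It has $wr\le s$ nonzero entries and rank at most $r$. Each column has at most $w$ nonzero entries, and each row at most $n_0$. So its squared operator norm is at most $\delta^2n_0w$, and its squared row sums are at most $\delta^2n_0^2\le C\delta^2n_0w$. The condition on $T$ gives $\delta^2n_0w\le Cc_0$. For small $c_0$, the operator norm and the row sums are therefore at most $\rho\wedge(1-\mu_-/\mu_+)$.

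Set $\mu_j^\omega=\mu_+(1-\norm{A_j^\omega}_1)$. Then $(\mu^\omega,A^\omega)\in\Theta(s,r)$, and $\bar m_j=\mu_+$ for all $j$. Distinct words of $\mathcal W$ satisfy $\norm{A^\omega-A^{\omega'}}_F^2\ge wr\delta^2$.

\paragraph{Kullback--Leibler divergences.}
Let $\P_\omega$ be the law of the corresponding process on $[0,T]$. Let $\P_0$ be the law of $d$ independent Poisson processes of rate $\mu_+$. The likelihood formula for counting processes and $\log z\le z-1$ give
\[
\mathrm{KL}(\P_\omega,\P_0)=\E_\omega\sum_j\int_0^T\Big(\lambda_j\log\frac{\lambda_j}{\mu_+}-\lambda_j+\mu_+\Big)dt
\le\frac1{\mu_+}\sum_j\int_0^T\E_\omega(\lambda_j-\mu_+)^2\,dt .
\]
By Lemma~\ref{lem:linear} and \eqref{eq:features}, $\Var\lambda_j(t)\le C\norm{A_j^\omega}_2^2$. By Lemma~\ref{lem:mean},
\[
(m_j(t)-\mu_+)^2\le Ce^{-2\eta t}\norm{A_j^\omega}_1^2\le Ce^{-2\eta t}n_0\norm{A_j^\omega}_2^2 .
\]
Hence, for small $c_0$,
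\[
\mathrm{KL}(\P_\omega,\P_0)\le C(T+n_0)wr\delta^2\le Cc_0wr\log q\le\tfrac14\log|\mathcal W| .
\]
By Fano's inequality, any estimator of $\omega\in\mathcal W$ has maximal error probability at least $1-\frac14-\log2/\log|\mathcal W|\ge\frac14$. Apply this to the word whose matrix is closest to $\tilde A$. For some $\omega$, with $\P_\omega$-probability at least $1/4$,
\[
\norm{\tilde A-A^\omega}_F^2\ge wr\delta^2/4\ge c\,\psi(s,r)/T .
\]

If $T\ge C_0p\ell^6$, then \eqref{eq:RE} holds with probability at least $1-1/d$, and its last term is at most $\norm B_F^2/2$. On that event $\norm{\lambda_{\tilde\theta}-\lambda_\theta}_T^2\ge\norm{\lambda^\circ_{\tilde A-A}}_T^2\ge c\norm{\tilde A-A}_F^2$. Since $1/4-1/256>1/5$, the last claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:adapt}}\label{proof:adapt}

We keep the notation of Section~\ref{proof:hawkes}, and work on the event constructed there for $L_\star=\lceil rd/s\rceil$. Let $I=(2T,3T]$ and $\norm g_I^2=T^{-1}\sum_j\int_Ig_j^2\,dt$. Put $B^L=\hat A_L-A^\star$ and $g^L=\lambda_{\hat\theta_L}-\lambda$. The average of $g_j^L$ over $[0,T]$ is $M_j(T)/T$, so
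\[
g_j^L=\nu_j^L+\inr{B_j^L,H_j-\bar m},\qquad\nu_j^L=M_j(T)/T+\inr{B_j^L,\bar m-\bar H_j(T)} .
\]
Let $D_L=\norm{\nu^L}_2^2+\norm{B^L}_F^2$. By (c), the bound $\norm{B_j^L}_1\le2$ and \eqref{eq:Qbound},
\begin{equation}\label{eq:goodL}
D_{L_\star}\le\frac{Cd}T+\frac{C\ell^2}T\norm{B^{L_\star}}_1+\norm{B^{L_\star}}_F^2\le C\,\frac{d+\psi(s,r)}T .
\end{equation}

We need an upper bound to complement \eqref{eq:smallball}. By \eqref{eq:moments}, the variables $\int_{I_q}\zeta^2\,dt$ have $L^u$ norm at most $C\Delta u^2$ for all $u\ge1$. Markov's inequality with $u=C\ell$ shows that they are all at most $C\ell^3$, outside an event of probability $(dT)^{-\alpha-3}$. Truncate them at this level, and apply the scalar case of (F4) in each residue class. This gives $\P[\int_I\zeta^2\,dt>CT]\le2(dT)^{-\alpha-3}$.

The vectors $(\nu_j^L,B_j^L)$ depend only on $\Pi$ over $[0,T]$. Since $3\Delta\le T$, they are independent of the processes $Y_j$ on $I$. We condition on these vectors, and apply the last bound and \eqref{eq:smallball} to each nonzero one after normalization. By a union bound and \eqref{eq:coupling}, outside an event of probability $d^{-\alpha}/2$,
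\begin{equation}\label{eq:equivalence}
cD_L\le\norm{g^L}_I^2\le CD_L\qquad\text{for all }L\in[p].
\end{equation}

The processes $g^L\ind I$ are predictable. On $\Omega$ we have $|g_j^L|\le C\ell$ and $\lambda_j\le C\ell$ on $I$. Apply (F1) to $f=\pm\epsilon g^L\ind I/\ell$, with $\epsilon$ a small constant. Outside another event of probability $d^{-\alpha}/2$, for all $L$,
\[
\Big|\sum_j\int_Ig_j^L\,dM_j\Big|\le C\epsilon T\norm{g^L}_I^2+\frac{C\ell^2}\epsilon\le\frac T4\norm{g^L}_I^2+C\ell^2 .
\]
Up to a term that does not depend on $L$, the validation criterion equals $T\norm{g^L}_I^2-2\sum_j\int_Ig_j^L\,dM_j$. Hence $\norm{g^{\hat L}}_I^2\le3\norm{g^{L_\star}}_I^2+C\ell^2/T$. The proposition follows from \eqref{eq:goodL} and \eqref{eq:equivalence}. \qed

\end{document}
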